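\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\mD}{\mathcal D}
\newcommand{\lmo}{\mathrm{LMO}}
\newcommand{\gap}{\mathbf{gap}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\sign}{\mathbf{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Optimal Discretization Error of the Frank-Wolfe Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe method is the Euler discretization of a flow that converges exponentially fast. Runge-Kutta schemes and averaging of the linear minimization oracle (LMO) have both been proposed as ways to follow this flow more closely. We determine how closely it can be followed. For strongly convex objectives with Lipschitz Hessian over general convex sets in $\R^d$, $d\ge4$, the smallest worst-case trajectory error of a deterministic method with $N$ LMO calls is
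\[
\Theta\big(\min\{N^{-1/2},\ d/N\}\big),
\]
with no logarithmic gap. Thus the vanilla method is an optimal integrator until $N$ is of order $d^2$, and in this range we show that it is optimal even among randomized methods. No deterministic scheme has order above one. The rate $d/N$ is attained by a new method that averages past LMO answers, at an amortized cost of $O(d)$ calls per step. The classical Runge-Kutta schemes have order exactly $1/2$, already in the plane. The same minimax rate holds for subgradient flows of regularized convex Lipschitz functions.
\end{abstract}

\section{INTRODUCTION}

The method of \citet{FW} minimizes a convex function $f$ over a compact convex set $\mD\subset\R^d$. It accesses the set only through a \emph{linear minimization oracle}, which on input $g$ returns a point (an \emph{atom}) of
\[
\lmo_\mD(g):=\mathop{\mathrm{argmin}}_{s\in\mD}\ \ip gs .
\]
With step size $\Delta$, its iteration is
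\[
s_k\in\lmo_\mD(\nabla f(x_k)),\qquad x_{k+1}=x_k+\Delta(s_k-x_k). \tag{FW}
\]

\paragraph{Frank-Wolfe flow.} This is the explicit Euler scheme for
\[
s(t)\in\lmo_\mD(\nabla f(x(t))),\qquad \dot x(t)=s(t)-x(t),\qquad x(0)=x_0\in\mD. \tag{FWFlow}
\]
A factor $\gamma(t)$ in front of $s-x$ would only change the clock. Along the flow, $f(x(t))-f^*$ decays at least as fast as $e^{-t}$. \citet{CS} attribute the slowness of (FW) to discretization error and try two remedies: Runge-Kutta schemes, and averaging the atoms over an infinite window.

They evaluate these remedies through objective values, which leaves the size of the discretization error itself open. Classical orders of accuracy do not settle it, because the right-hand side of (FWFlow) is discontinuous. We ask how far this error can be reduced, by any method, for a given number of LMO calls.

\paragraph{Contributions.} Our main result, Theorem \ref{th:main}, answers this question up to constants, jointly in the dimension and the budget. It has three parts.
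\begin{itemize}
\item For $N\lesssim d^2$ the error \emph{cannot be reduced}. The vanilla method has error $O(N^{-1/2})$, and no method does better, whatever its memory, query directions or randomness.
\item For $N\gtrsim d^2$ an \emph{infinite-window average} of the atoms reduces the error to $O(d/N)$. The classical Runge-Kutta schemes stay at $N^{-1/2}$.
\item No deterministic method improves on $d/N$. In particular, there is no deterministic higher-order discretization of (FWFlow) over general convex sets.
\end{itemize}
We also examine two premises of the flow viewpoint. Smoothness and strong convexity alone do not make the flow unique, and the flow can zig-zag, by an amount that we determine.

\subsection{Related works}

\paragraph{Continuous-time Frank-Wolfe.} The flow goes back to \citet{JG}. \citet{CLS} and \citet{CS} study its multistep discretizations and measure zig-zagging numerically. \citet{Hough} uses the flow for variational inequalities, and identifies the discontinuity of the LMO as the obstacle to transferring its rate to the iterates.

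\paragraph{Discretization of nonsmooth flows.} Error bounds of order $1/2$ are classical for one-sided Lipschitz inclusions \citep{DL}. For subgradient flows, implicit Euler has order one \citep{Rulla,Savare,NSV}. We adapt the telescoping of squared velocities from these works, which assume that the implicit equation can be solved and do not count oracle calls. For a fixed polyhedral function the explicit scheme also has order one, with a constant that depends on the function \citep{STG}. The implicit Frank-Wolfe step is the contracting-point step of \citet{DN}. For Lipschitz vector fields, the optimal order is $1$ for deterministic methods \citep{Kac} and $3/2$ for randomized ones \citep{Daun}.

\paragraph{Oracle complexity.} The standard lower bounds for optimization \citep{NY,Jaggi,Lan} give polynomial rates only while $N\lesssim d$. For larger budgets, cutting-plane methods converge linearly. With an LMO, \citet{HWP} reach accuracy $\varepsilon$ in $O(d^2\log(1/\varepsilon))$ calls, and one of their methods amortizes calls by reusing past atoms. Our upper bound combines the universal barrier of \citet{NN} with the inequality of \citet{Grunbaum}. Our lower bound uses the string-guessing idea of \citet{BGP}. To our knowledge, the threshold $N\approx d^2$ and the rate $d/N$ are new, also for subgradient flows.

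\section{THE FLOW AND ITS DISCRETIZATION ERROR}

\subsection{A small example}

A solution of (FWFlow) is an absolutely continuous curve that satisfies it almost everywhere. Solutions exist for all time, because the right-hand side is upper semicontinuous with nonempty compact convex values and linear growth \citep[Ch.~2]{AC}. They stay in $\mD$, since $x(t)$ is an average of $x_0$ and past atoms. The usual assumptions do not make them unique.

\begin{proposition}[Non-uniqueness]\label{pr:nonunique}
There are a polytope $\mD\subset\R^3$ with five vertices and a function $f$, strongly convex with Lipschitz gradient on $\mD$, such that \textup{(FWFlow)} has a continuum of solutions from one starting point.
\end{proposition}

The proof is in Appendix \ref{ap:flow}. We therefore also control the variation of the Hessian. Fix $K\ge1$. An \emph{instance} consists of a compact convex set $\mD\subset\R^d$ of diameter at most $1$, a point $x_0\in\mD$, and a function $f\in C^2(\R^d)$ with
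\[
K^{-1}I\preceq\nabla^2f\preceq KI,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le K\|x-x'\|.
\]
Norms are Euclidean unless marked otherwise. We work on the time interval $[0,1]$; any longer fixed horizon only changes the constants. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K$, and on the tableau when a Runge-Kutta method is discussed.

\subsection{Stability and zig-zagging}

For a compact convex set $P$, write
\[
\gap_P(g,s):=\max_{a\in P}\ \ip g{s-a}.
\]
This function is affine in $s$. For $s\in P$ it is nonnegative, convex and $\mathrm{diam}(P)$-Lipschitz in $g$.

\begin{lemma}[Stability]\label{le:stab}
Let $x$ solve \textup{(FWFlow)} for an instance. Let $\tilde x$ be absolutely continuous with $\tilde x(0)=x_0$, and suppose that almost everywhere
\[
\dot{\tilde x}=\tilde s-\tilde x+\xi,\qquad \tilde s(t)\in\mD,\qquad \gap_\mD(\nabla f(\tilde x(t)),\tilde s(t))\le\eta(t).
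\]
Then $\max_{t\le1}\|\tilde x(t)-x(t)\|^2\le C\int_0^1(\eta+\|\xi\|^2)\,dt$. In particular, the flow is unique.
\end{lemma}

To measure zig-zagging at resolution $1/n$, define the chord velocities $v_k=n\big(x(\frac{k+1}n)-x(\frac kn)\big)$ and put $Z_n=\sum_{k=0}^{n-2}\|v_{k+1}-v_k\|$. This quantity stays bounded for a smooth curve. It has order $n$ for a unit-speed curve that reverses at every step.

\begin{proposition}[Zig-zagging of the flow]\label{pr:zig}
For every instance and every $n\ge2$, the flow satisfies $Z_n\le C\sqrt n$. For every $n\ge2$, some instance in $\R^3$ has $Z_n\ge c\sqrt n$.
\end{proposition}

Both proofs are in Appendix \ref{ap:flow}. The upper bound is the analogue of the half-derivative regularity of the velocity found by \citet{Savare}.

\subsection{The optimal error}

An \emph{$N$-call method} is given $f$ and $x_0$. It makes at most $N$ adaptive LMO queries in arbitrary directions, and then outputs a curve $\hat x$. Its error is $\sup_{t\le1}\|\hat x(t)-x(t)\|$. Let $\mathcal E(d,N)$ be the infimum, over deterministic $N$-call methods, of the worst error over all instances in $\R^d$ and all tie-breaking rules of the LMO.

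\begin{theorem}[Optimal discretization error]\label{th:main}
For all $d\ge4$ and $N\ge1$,
\[
c\,\min\Big\{\frac1{\sqrt N},\frac dN\Big\}\ \le\ \mathcal E(d,N)\ \le\ C\,\min\Big\{\frac1{\sqrt N},\frac dN\Big\}.
\]
If $N\le d^2/100$, the lower bound also holds for the expected error of randomized methods.
\end{theorem}

Equivalently, following the flow deterministically to a small accuracy $\varepsilon$ takes $\Theta(\min\{\varepsilon^{-2},d/\varepsilon\})$ calls. The theorem combines Proposition \ref{pr:rkup} with Theorems \ref{th:avg} and \ref{th:low} below.

\section{RUNGE-KUTTA MULTISTEP METHODS}

A $q$-stage explicit method is given by a strictly lower triangular matrix $A\in\R^{q\times q}$ and weights $\beta$ with $\sum_i\beta_i=1$. With $\Delta=1/n$, one step is
\[
\begin{aligned}
X_i&=x_k+\Delta\sum_{l<i}A_{il}(s_l-X_l),\qquad s_i\in\lmo_\mD(\nabla f(X_i)),\\
x_{k+1}&=x_k+\Delta\sum_i\beta_i(s_i-X_i).
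\end{aligned}\tag{MultFW}
\]
The case $q=1$ is (FW).

\begin{proposition}\label{pr:rkup}
If $\beta\ge0$, then on every instance the linear interpolant of the iterates has error at most $C\sqrt\Delta$.
\end{proposition}

\begin{proposition}\label{pr:rklow}
Let $\beta$ be rational. For every small enough $\Delta=1/n$, there is an instance in $\R^2$, with $\mD$ a triangle and $f$ quadratic, such that $\max_{k\le n}\|x_k-x(k\Delta)\|\ge c\sqrt\Delta$.
\end{proposition}

The proofs are in Appendix \ref{ap:rk}. Euler's method and all four tableaus listed by \citet{CS} therefore have worst-case order exactly $1/2$. So does Heun's method, whose weights are ``cancellable'' in their terminology.

\section{BARRIER-AVERAGED FRANK-WOLFE METHOD}

To reach order one, we look for an average $\bar s$ of atoms that is optimal, up to $\Delta^2$, for the gradient at the \emph{end} of the step. Running a fresh cutting-plane method at each step would cost a factor $\log(1/\Delta)$. We avoid this by keeping the old atoms and weighting them with a barrier.

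For a convex body $P$ and $s\in\mathrm{int}\,P$, let
\[
b_P(s):=\ln\int_{\R^d}e^{-\gap_P(g,s)}\,dg=\ln\big(d!\,\mathrm{vol}\{g:\gap_P(g,s)\le1\}\big).
\]
Up to normalization, this is the universal barrier of $P$. It is smooth and convex, and it tends to $+\infty$ at the boundary. The hull of the atoms may have empty interior, so we thicken it by the small body
\[
Q:=\{e:\ \|e\|\le\Delta,\ |\ip{\nabla f(x_0)}e|\le\Delta\}.
\]

\paragraph{The method (BarFW).} Set $\Delta=1/n$, $\gamma=1-e^{-\Delta}$ and $\mu=\Delta^2/(7d)$. Start from $\mathcal A=\{a_0\}$, where $a_0\in\lmo_\mD(\nabla f(x_0))$. At step $k=0,\dots,n-1$, let $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$, and
\[
F_k(s)=\ip{g_k}{s-x_k}+\tfrac\gamma2\ip{s-x_k}{H_k(s-x_k)}.
\]
Then do the following.
\begin{enumerate}
\item Put $P=\conv(\mathcal A)+Q$, and let $\bar s$ minimize $F_k+\mu b_P$.
\item Query $a\in\lmo_\mD(g)$ at $g=\nabla F_k(\bar s)$. This determines
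\[
\gap_{\mD+Q}(g,\bar s)=\ip g{\bar s-a}+\max_{e\in Q}\ip ge.
\]
\item If this gap exceeds $\Delta^2$, \emph{reject}: add $a$ to $\mathcal A$ and return to 1. Otherwise \emph{accept}: set $s_k=\bar s$ and $x_{k+1}=x_k+\gamma(s_k-x_k)$.
\end{enumerate}
The output is $\hat x(t)=s_k+e^{-(t-k\Delta)}(x_k-s_k)$ on $[k\Delta,(k+1)\Delta]$. Dropping the $Q$-component of each $s_k$ gives a feasible curve within distance $\Delta$ of $\hat x$.

\begin{theorem}[Order one with $O(d)$ calls per step]\label{th:avg}
On every instance, \textup{(BarFW)} has error at most $C/n$. It uses at most $Cdn$ LMO calls, $n$ gradients and $n$ Hessians.
\end{theorem}

The proof is in Appendix \ref{ap:avg}. It shows that each rejection lowers the objective of the current subproblem by $\Omega(\Delta^2/d)$, while the decreases available in all $n$ subproblems add up to only $O(\Delta)$.

Taking $n=\lfloor N/(Cd)\rfloor$ gives $\mathcal E(d,N)\le Cd/N$. When this $n$ is zero, the constant curve $x_0$ already meets the bound.

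\section{LOWER BOUNDS}

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following properties.
\begin{itemize}
\item If $d\ge4$, every deterministic $N$-call method has an instance on which $\|\hat x(1)-x(1)\|\ge c\min\{N^{-1/2},d/N\}$.
\item If $N\le d^2/100$, every randomized $N$-call method has an instance on which $\|\hat x(1)-x(1)\|\ge cN^{-1/2}$ with probability at least $1/4$.
\end{itemize}
In both cases $f$ is a quadratic with Hessian $I$.
\end{theorem}

The proof is in Appendix \ref{ap:low}. In the hard instance, the flow runs along a narrow valley that makes $n$ successive turns. Each turn is encoded by $m$ hidden signs. At the far end of each turn lies a small tilted floor, which pushes the flow sideways.

A query cannot see a floor until all $m$ signs of its turn have been found, and one query finds $O(1)$ signs. So $mn$ queries are needed to account for a total push of order $1/n$. The walls of the valley can steer the flow as long as $m\le n$, and this is the source of the threshold $N\approx d^2$.

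The construction goes through subgradient flows, and it gives the following as well.

\begin{corollary}\label{co:sub}
Let $d\ge3$, and let $\varphi:\R^d\to\R$ be convex and $10$-Lipschitz, accessed through values and subgradients. The optimal deterministic worst-case error for the flow $\dot y\in-\partial\varphi(y)-y$, $y(0)=0$, on $[0,1]$ with $N$ calls is $\Theta(\min\{N^{-1/2},d/N\})$.
\end{corollary}

\section{CONCLUSION}

The distinction that \citet{CS} drew between finite and infinite windows is real at the level of trajectories. The classical Runge-Kutta schemes leave the order at $1/2$, and a suitable average of past atoms raises it to $1$. The gain begins only after about $d^2$ calls, and no deterministic method gains more. In fixed dimension, following the flow takes $\Theta(1/\varepsilon)$ calls, whereas finding its limit takes $O(\log(1/\varepsilon))$.

Our bounds are worst-case statements, and the hard sets depend on $N$. The method (BarFW) is economical in oracle calls only, since its barrier is expensive to evaluate. We have not determined the optimal randomized error for $N\gg d^2$, or the optimal error in dimensions below four.

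\appendix

\section{FLOW PROOFS}\label{ap:flow}

\subsection{Stability}

\begin{proof}[Proof of Lemma \ref{le:stab}]
We use a relative entropy argument in the style of \citet{Daf}. Put $e=\tilde x-x$, $\delta=\nabla f(\tilde x)-\nabla f(x)$, and
\[
B=f(\tilde x)-f(x)-\ip{\nabla f(x)}e\ \ge\ \|e\|^2/(2K).
\]
Almost everywhere,
\begin{align*}
\dot B&=\ip\delta{\dot{\tilde x}}-\ip{\nabla^2f(x)\dot x}e\\
&=\ip\delta{\tilde s-s}-\ip\delta e+\ip\delta\xi+\ip{\delta-\nabla^2f(x)e}{\dot x}.
\end{align*}
The first term is at most $\eta$, because $\ip{\nabla f(\tilde x)}{\tilde s-s}\le\eta$ and $\ip{\nabla f(x)}{\tilde s-s}\ge0$. Convexity gives $\ip\delta e\ge0$. The third term is at most $K\|e\|\|\xi\|$. The fourth is at most $K\|e\|^2/2$, since $\|\dot x\|\le1$. Hence $\dot B\le CB+\eta+\|\xi\|^2$ with $B(0)=0$, and Gr\"onwall's inequality concludes.
\end{proof}

\subsection{Subgradient flows are Frank-Wolfe flows}

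\begin{lemma}\label{le:embed}
Fix $\Lambda\ge400$. To each convex $10$-Lipschitz $\varphi:\R^{d-1}\to\R$ with $\varphi(0)=0$ one can associate an instance in $\R^d$ with the following properties.
\begin{itemize}
\item $f$ is a quadratic with Hessian $I$, and neither $f$ nor $x_0$ depends on $\varphi$.
\item Any LMO query can be answered from the value and one subgradient of $\varphi$ at a single point.
\item Let $y$ be absolutely continuous with $y(0)=0$, $\|y\|\le10$, and $\mathrm{dist}(-\dot y-y,\partial\varphi(y))\le\delta$ almost everywhere. Then on $[0,1]$, the first $d-1$ coordinates of $-41\,x(t)$ are within $C(\delta+1/\Lambda)$ of $y(t)$, where $C$ is absolute.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tilde\varphi(y)=\max\{\varphi(y),20\|y\|-400\}$. It agrees with $\varphi$ on a neighborhood of the ball of radius $10$. Its conjugate satisfies $0\le\tilde\varphi^*\le400$ on the ball of radius $20$ and is infinite outside it. Define
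\[
\mD=\{(a,w):\ \tilde\varphi^*(a)\le\Lambda w\le400\},\qquad f(a,w)=\tfrac12\|a\|^2+\tfrac12(w+\Lambda)^2,
\]
and $x_0=(0,400/\Lambda)$. The diameter of $\mD$ is at most $41$. Shrinking $\mD$, $x_0$ and the center of $f$ by the factor $41$ gives an instance, and shrinks the flow by the same factor. We argue before shrinking.

Consider a query $(g,g_w)$. If $g_w\le0$, then $(-20g/\|g\|,400/\Lambda)$ is a valid answer, with $0/0:=0$. If $g_w>0$, put $y=-\Lambda g/g_w$ and take $a\in\partial\tilde\varphi(y)$. Then $(a,\tilde\varphi^*(a)/\Lambda)$ is a valid answer, and $\tilde\varphi^*(a)=\ip ay-\tilde\varphi(y)$.

For the last claim, let $a(t)$ be the point of $\partial\varphi(y(t))$ nearest to $-\dot y-y$. Put $\tilde s=(a,\tilde\varphi^*(a)/\Lambda)$ and $\tilde x=(-y,w)$, where $\dot w=\tilde\varphi^*(a)/\Lambda-w$ and $w(0)=400/\Lambda$. Then $0\le w\le400/\Lambda$ and $\|\dot{\tilde x}-\tilde s+\tilde x\|\le\delta$. The atom $\tilde s$ is optimal for the direction $(-y,\Lambda)$, while $\nabla f(\tilde x)=(-y,\Lambda+w)$. Its gap is therefore at most $(400/\Lambda)^2$. Apply Lemma \ref{le:stab} with $K=1$.
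\end{proof}

Below, $\varphi_0$ denotes the convex $C^1$ function that equals $r^2/2-4r$ on $[-2,2]$ and is affine on each side of this interval. It is $6$-Lipschitz. Its flow $\dot r=-\varphi_0'(r)-r=4-2r$ will serve as a clock.

\subsection{Zig-zagging}

\begin{proof}[Proof of Proposition \ref{pr:zig}]
\emph{Upper bound.} Write $g(t)=\nabla f(x(t))$, $H(t)=\nabla^2f(x(t))$ and $E(t)=\ip{\dot x}{H\dot x}\in[0,K]$. Let $M(t)=\min_{a\in\mD}\ip{g(t)}a$. The Lipschitz function $\tau\mapsto\ip{g(\tau)}{s(t)}-M(\tau)$ is nonnegative and vanishes at $\tau=t$. Hence $\dot M=\ip{\dot g}s$ almost everywhere, and for almost every $t$,
\[
0\le\int_t^{t+h}\ip{H(\tau)\dot x(\tau)}{s(t)-s(\tau)}\,d\tau,\qquad h:=2/n.
\]
Substitute $s(t)-s(\tau)=\dot x(t)-\dot x(\tau)+O(h)$. Using $2\ip{Hv}{w-v}=\|w\|_H^2-\|v\|_H^2-\|w-v\|_H^2$ and $\|H(\tau)-H(t)\|\le Kh$, we get
\[
\frac1K\int_t^{t+h}\|\dot x(t)-\dot x(\tau)\|^2d\tau\le\int_t^{t+h}(E(t)-E(\tau))\,d\tau+Ch^2.
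\]
The integral of the right side over $t\in[0,1]$ is at most $Ch^2$, since $\int_0^1(E(t)-E(t+a))\,dt\le Ka$ for $a\ge0$. By Jensen's inequality, $\sum_k\|v_{k+1}-v_k\|^2\le Cn^2h^2\le C$. Cauchy-Schwarz gives $Z_n\le C\sqrt n$.

\emph{Lower bound.} For a small absolute $\epsilon>0$, let
\[
r(t)=2(1-e^{-2t}),\qquad u(t)=\epsilon n^{-3/2}(1-\cos\pi nt).
\]
Write $u=\bar u(r)$ and $-\dot u-u=\bar v(r)$. Multiply $\bar u$ and $\bar v$ by a fixed smooth cutoff that is supported in $(-2,2)$ and equals $1$ near $r([0,1])$. Then $|\bar u^{(i)}|\le C\epsilon n^{i-3/2}$ and $|\bar v^{(i)}|\le C\epsilon n^{i-1/2}$ for $i\le2$. Define
\[
\varphi(r,u)=\varphi_0(r)+\int_0^r\bar v\,\bar u'+n^{-1/2}|u-\bar u(r)|.
\]
This is the maximum of two functions that are affine in $u$ and have second $r$-derivative at least $1-C\epsilon$ on $(-2,2)$. So $\varphi$ is convex, and it is $10$-Lipschitz.

Since $|\bar v|\le n^{-1/2}$, the vector $(\varphi_0'(r),\bar v(r))$ is a subgradient at $(r,\bar u(r))$. Thus $y=(r,u)$ satisfies Lemma \ref{le:embed} with $\delta=0$. The chord velocities of $u$ alternate between $\pm2\epsilon n^{-1/2}$. Taking $\Lambda$ large gives $Z_n\ge c\sqrt n$.
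\end{proof}

\subsection{Non-uniqueness}

\begin{proof}[Proof of Proposition \ref{pr:nonunique}]
Let $\mD=\{(x_1,x_2,r):0\le x_1,x_2\le r\le1\}$, and start at the origin. With $a(r)=\exp(4\sin\ln r)$, put
\[
f=\tfrac\Lambda2(r-2)^2+\big[a(r)x_1^2-x_1x_2+x_2^2/a(r)\big],
\]
extended to the origin by continuity. On $\mD\setminus\{0\}$ the bracket has gradient $O(r)$ and bounded Hessian, and the $(x_1,x_2)$ block of this Hessian is uniformly positive definite. For large $\Lambda$, therefore, $f$ is strongly convex with Lipschitz gradient on $\mD$, and $\partial_rf<0$.

The LMO answers are then the points $(s_1,s_2,1)$ in which $s_i$ minimizes $s_i\,\partial_if$ over $[0,1]$. In particular $r(t)=1-e^{-t}$.

Define a Lipschitz $2\pi$-periodic function by
\[
p(v)=\begin{cases}\max\{4\sin v-\ln2,\ \ln2-4\},&\cos v\ge0,\\ \min\{4\sin v+\ln2,\ 4-\ln2\},&\cos v\le0.\end{cases}
\]
We have $|p-4\sin|\le\ln2$. Moreover, $p$ decreases only where $p=4\sin+\ln2$, and increases only where $p=4\sin-\ln2$.

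Let $w_1,w_2>0$ on $(0,1]$ satisfy $w_2/w_1=e^{p(\ln r)}$ and
\[
r\,w_1'/w_1=\max\{-p'(\ln r),0\},\qquad r\,w_2'/w_2=\max\{p'(\ln r),0\}.
\]
Over one period of $\ln r$, each $\ln w_i$ grows by $8-2\ln2>2\pi$. Hence $w_i=O(r)$, and $0\le w_i'\le4w_i/r$ is bounded.

For small $\epsilon\ge0$, set $x_i(t)=\epsilon e^{-t}w_i(r(t))$. Then $s_i:=\dot x_i+x_i=\epsilon e^{-2t}w_i'$ lies in $[0,1]$, so the curve stays in $\mD$. Since $a/2\le w_2/w_1\le2a$, both $\partial_1f=2ax_1-x_2$ and $\partial_2f=2x_2/a-x_1$ are nonnegative. Also $\partial_if=0$ wherever $s_i>0$. So every small $\epsilon$ gives a solution.
\end{proof}

\section{MULTISTEP FRANK-WOLFE PROOFS}\label{ap:rk}

\begin{proof}[Proof of Proposition \ref{pr:rkup}]
Let $R_k=1+\|x_k-x_0\|$. Induction on $i$ gives $\|X_i-x_k\|\le C\Delta R_k$. Hence $R_{k+1}\le(1+C\Delta)R_k$, and $R_k\le C$ for $k\le n$.

During step $k$, the interpolant $\tilde x$ is therefore within $C\Delta$ of every stage. It satisfies $\dot{\tilde x}=\tilde s-\tilde x+\xi$ with $\tilde s=\sum_i\beta_is_i\in\mD$ and $\|\xi\|\le C\Delta$. Finally,
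\[
\gap_\mD(\nabla f(\tilde x),\tilde s)=\sum_i\beta_i\,\gap_\mD(\nabla f(\tilde x),s_i)\le\sum_i\beta_i\|\nabla f(\tilde x)-\nabla f(X_i)\|\le C\Delta.
\]
Apply Lemma \ref{le:stab}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:rklow}]
Let $p$ be a common denominator of the $\beta_i$. The set
\[
\Gamma=\Big\{\tfrac j{2p}+\tfrac12\textstyle\sum_lA_{il}\epsilon_l:\ j\in\mathbb Z,\ i\le q,\ \epsilon\in\{\pm1\}^q\Big\}
\]
is a finite union of translates of a lattice. Choose $u_0\in(0,\frac12)$ with $2a:=\mathrm{dist}(u_0,\Gamma)>0$. Put $h=\sqrt{a\Delta}/2$ and $z=(0,h)$, and take
\[
\mD=\conv\{(\pm\tfrac12,0),z\},\qquad f(x)=\tfrac12\|x-z\|^2,\qquad x_0=(\Delta u_0,0).
\]
At a point $(\Delta U,0)$ with $|U|\ge a$, the only LMO answer is $(-\frac12\sign\,U,0)$, because $\Delta|U|/2>h^2$.

As long as all stages have been of this kind, write $x_k=(\Delta u_k,0)$, $X_i=(\Delta U_i,0)$ and $\epsilon_i=\sign\,U_i$. Then
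\[
U_i=u_k-\sum_{l<i}A_{il}\big(\tfrac{\epsilon_l}2+\Delta U_l\big),\qquad u_{k+1}=u_k-\sum_i\beta_i\big(\tfrac{\epsilon_i}2+\Delta U_i\big).
\]
Both $|U_i-u_k|$ and $|u_{k+1}-u_k|$ are at most $C_1(1+\Delta|u_k|)$ for some $C_1\ge1$. For small $\Delta$, the bound $|u_k|\le5C_1$ is preserved. This is clear if $|u_k|\le3C_1$. Otherwise every $\epsilon_i$ equals $\sign\,u_k$, and $|u_{k+1}|=|u_k|-\frac12+O(\Delta)$.

Consequently, each $U_i$ in step $k$ lies within $C_2(k+1)\Delta$ of $u_0-\Gamma$. So $|U_i|\ge a$ while $(k+1)\Delta\le t_0:=\min\{1,a/C_2\}$. By induction over steps and stages, $x_k$ lies on the horizontal axis for $k\Delta\le t_0$, and so $\|x_k-z\|\ge h$.

For the flow, $z\in\mD$ gives $\ip{x-z}{\dot x}\le-\|x-z\|^2$. Hence $\|x(t)-z\|\le e^{-t}(h+\Delta)$. At $k=\lfloor t_0/\Delta\rfloor$, the error is at least $h-e^{-t_0/2}(h+\Delta)\ge c\sqrt\Delta$.
\end{proof}

\section{AVERAGED FRANK-WOLFE PROOFS}\label{ap:avg}

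In this appendix, $\gap$ without a subscript refers to $\mD+Q$. This set has diameter at most $3$, and it contains every $P$, $x_k$ and $s_k$. Put $s_{-1}=a_0$.

\subsection{Rejected steps}

\begin{lemma}\label{le:cut}
If $\bar s$ is rejected and $P'$ is the enlarged body, then $b_{P'}(\bar s)\le b_P(\bar s)-\frac1{10}$.
\end{lemma}

\begin{proof}
Let $G$ be a random vector with the log-concave density proportional to $e^{-\gap_P(\cdot,\bar s)}$. Differentiating under the integral gives $\nabla b_P(\bar s)=-\mathbb EG$. By the optimality of $\bar s$, the query is $g=\mu\,\mathbb EG$.

By homogeneity, $\int e^{-t\,\gap_P}=t^{-d}\int e^{-\gap_P}$. Differentiating at $t=1$ gives $\mathbb E\,\gap_P(G,\bar s)=d$. So $\gap_P(G,\bar s)\le6d$ with probability at least $5/6$.

Let $a'\in a+Q\subset P'$ minimize $\ip g\cdot$ over $\mD+Q$. Rejection means that
\[
\ip{\mathbb EG}{\bar s-a'}>\Delta^2/\mu=7d.
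\]
For a log-concave law, every halfspace that contains the mean has probability at least $1/e$ \citep[Lemma 5.12]{LV}. Hence $\gap_{P'}(G,\bar s)\ge\ip G{\bar s-a'}\ge7d$ with probability at least $1/e$.

The difference $\gap_{P'}(G,\bar s)-\gap_P(G,\bar s)$ is nonnegative. By the two estimates above, it is at least $d\ge1$ with probability at least $1/e-1/6>1/5$. Therefore
\[
e^{b_{P'}(\bar s)-b_P(\bar s)}=\mathbb E\,e^{-(\gap_{P'}-\gap_P)}\le1-\tfrac15(1-e^{-1})<e^{-1/10}.\qedhere
\]
\end{proof}

Each rejection thus lowers $\min(F_k+\mu b_P)$ by at least $\mu/10$. This minimum is bounded below, because $F_k$ is bounded on $\mD+Q$ and $b_P\ge\ln\int e^{-3\|g\|}dg$. So every step ends with an acceptance.

\subsection{Accepted steps}

\begin{lemma}\label{le:tele}
There are numbers $R_0,\dots,R_{n-1}$ with $\sum_kR_k\le C\Delta$ such that
\[
F_k(s_{k-1})-F_k(s_k)\le R_k\qquad\text{and}\qquad\gap(g_k,s_k)\le R_k.
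\]
Moreover, $\gap(g_{k+1},s_k)\le C\Delta^2$.
\end{lemma}

\begin{proof}
The accepted query is $\hat g_k=g_k+\gamma H_k(s_k-x_k)$. It satisfies $\gap(\hat g_k,s_k)\le\Delta^2$ and $\|\hat g_k-g_{k+1}\|\le C\Delta^2$, which proves the last claim.

Put $\epsilon_k=\gap(g_k,s_{k-1})$. Then $\epsilon_k\le C\Delta^2$ for $k\ge1$, and $\epsilon_0\le\Delta$ by the choice of $a_0$ and $Q$. Define
\[
E_k=\tfrac12\|s_{k-1}-x_k\|^2_{H_k},\qquad E_k'=\tfrac12\|s_k-x_k\|^2_{H_k}.
\]
These numbers lie in $[0,C]$. Since $s_k-x_{k+1}=(1-\gamma)(s_k-x_k)$ and $\|H_{k+1}-H_k\|\le C\Delta$, we have $E_{k+1}\le E_k'+C\Delta$. Hence the numbers
\[
R_k:=\epsilon_k+\Delta^2+\gamma(E_k-E_k')
\]
sum to at most $C\Delta$, by telescoping.

The first inequality follows from
\[
F_k(s_{k-1})-F_k(s_k)=\ip{g_k}{s_{k-1}-s_k}+\gamma(E_k-E_k')
\]
and $\ip{g_k}{s_{k-1}-s_k}\le\epsilon_k$. For the second, use $\ip{\hat g_k}{s_k-s_{k-1}}\le\Delta^2$ to get
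\begin{align*}
\gap(g_k,s_k)&=\epsilon_k+\ip{g_k}{s_k-s_{k-1}}\\
&\le\epsilon_k+\Delta^2+\gamma\ip{H_k(s_k-x_k)}{s_{k-1}-s_k}.
\end{align*}
The last inner product is at most $E_k-E_k'$, by convexity of $\frac12\|\cdot-x_k\|_{H_k}^2$.
\end{proof}

\subsection{Error and cost}

\begin{proof}[Proof of Theorem \ref{th:avg}]
\emph{Error.} During step $k$, the curve $\hat x$ moves along the segment $[x_k,x_{k+1}]$ and satisfies $\dot{\hat x}=s_k-\hat x$. So $\nabla f(\hat x)$ is within $C\Delta^2$ of the segment $[g_k,g_{k+1}]$. The gap is convex and Lipschitz in $g$, and Lemma \ref{le:tele} gives
\[
\gap(\nabla f(\hat x),s_k)\le R_k+C\Delta^2.
\]
Write $s_k=\tilde s+\xi$ with $\tilde s\in\mD$ and $\xi\in Q$. For every $g$,
\[
\gap(g,s_k)=\gap_\mD(g,\tilde s)+\gap_Q(g,\xi)\ge\gap_\mD(g,\tilde s).
\]
Since $\|\xi\|\le\Delta$, Lemma \ref{le:stab} bounds the squared error by $C(\Delta\sum_kR_k+\Delta^2)\le C\Delta^2$.

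\emph{Cost.} Let $P_k$ be the body at the start of step $k$, let $P_n$ be the final body, and put $B_k=b_{P_k}(s_{k-1})$. In step $k$, the minimum of $F_k+\mu b_P$ starts at or below $F_k(s_{k-1})+\mu B_k$. It ends at $F_k(s_k)+\mu B_{k+1}$. By Lemmas \ref{le:cut} and \ref{le:tele}, the total number of rejections is at most
\[
\frac{10}\mu\sum_kR_k+10(B_0-B_n)\le Cdn+10(B_0-B_n).
\]

It remains to bound $B_0-B_n=\ln(\mathrm{vol}\,Q^\circ/\mathrm{vol}\,S)$. Here, with $\mathbb B$ the unit ball,
\[
Q^\circ=n\,\conv(\mathbb B\cup\{\pm g_0\}),\qquad S=\{g:\gap_{P_n}(g,s_{n-1})\le1\}.
\]
The convex body $S$ contains $\mathbb B/3$. It also contains the last query $\hat g_{n-1}$, which is within distance $C$ of $g_0$. Hence $Q^\circ\subset Cn(S-S)$. The inequality $\mathrm{vol}(S-S)\le4^d\,\mathrm{vol}\,S$ of \citet{RS} now gives $B_0-B_n\le d\ln(Cn)\le Cdn$. The initial call and the $n$ accepted calls complete the count.
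\end{proof}

\section{LOWER BOUND PROOFS}\label{ap:low}

All constants in this appendix are absolute.

\subsection{The hard functions}

Take integers $1\le m\le n$ and $\ell\in\{1,n\}$, and a small constant $\kappa>0$. Put
\[
h=\kappa/n^2,\qquad\alpha=\sqrt{h\ell}/2.
\]
The variable is $y=(r,u,z)\in\R\times\R^m\times\R^\ell$. For $j=1,\dots,n$, let $e_j$ be the $j$th basis vector if $\ell=n$, and let $e_j=1$ if $\ell=1$. The hidden data are $\omega_j\in\{\pm1\}^m$ and $\sigma_j\in\{-1,0,1\}$.

Fix two smooth profiles on $[0,1]$:
\begin{itemize}
\item $\chi$ has values in $[0,1]$, vanishes near the endpoints, and equals $1$ on $[\frac15,\frac45]$;
\item $\zeta$ has values in $[-\frac12,\frac12]$, equals $-\frac12$ outside $[\frac14,\frac34]$, and equals $\frac12$ on $[\frac13,\frac23]$.
\end{itemize}
\emph{Window} $j$ is the range $r\in[\frac{j-1}n,\frac jn)$, with local coordinate $\rho=nr-j+1$. Put $\bar u(r)=h\chi(\rho)\omega_j$ in window $j$, and $\bar u(r)=0$ outside the windows. With $p(z)=\max\{\alpha\|z\|_\infty-h/4,\,0\}$, define
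\[
\varphi(y)=\varphi_0(r)+\max\Big\{\underbrace{\|u-\bar u(r)\|_\infty+p(z)}_{\text{wall}},\ \ \underbrace{h\zeta(\rho)-\sigma_j\alpha\ip{e_j}z}_{\text{floor}}\Big\}.
\]
Outside the windows, the floor is omitted. We always have
\begin{equation}\label{eq:floor}
\text{floor}\le h\big(\zeta(\rho)+\tfrac14\big)+p(z).
\end{equation}
So the floor is strictly below the wall when $\rho\notin[\frac14,\frac34]$. In particular, $\varphi=\varphi_0+\|u\|_\infty+p(z)$ near the boundaries of the windows.

Inside a window, $\varphi$ is the maximum of $\varphi_0+\text{floor}$ and the $2m$ pieces $\varphi_0(r)\pm(u_i-\bar u_i(r))+p(z)$. All of these are convex once $\kappa\max\{\|\chi''\|_\infty,\|\zeta''\|_\infty\}\le1$. Thus $\varphi$ is locally convex, and hence convex. For small $\kappa$ it is $10$-Lipschitz, and $\varphi(0)=0$.

\subsection{Where the flow goes}

\begin{lemma}\label{le:path}
For small $\kappa$, there is a curve $y=(r,u,z)$ that satisfies the hypotheses of Lemma \ref{le:embed} with $\delta=C\kappa/n$, and for which
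\[
z(1)=\alpha\sum_{j=1}^n\sigma_j\tau_je_j\qquad\text{with every }\ \tau_j\ge\frac1{45n}.
\]
\end{lemma}

\begin{proof}
The function $\psi(r,z)=\varphi(r,\bar u(r),z)=\min_u\varphi(r,u,z)$ is convex and Lipschitz. Let $(r,z)$ solve $(\dot r,\dot z)\in-\partial\psi(r,z)-(r,z)$, starting from the origin.

As long as $\alpha\|z\|_\infty<h/4$, we have $\psi=\varphi_0+\max\{0,\text{floor}\}$ near the curve. Therefore
\[
\dot r=4-2r-\lambda hn\zeta'(\rho),\qquad\dot z=-z+\lambda\sigma_j\alpha e_j,
\]
for some $\lambda(t)\in[0,1]$ that equals $1$ where the floor is positive and $0$ where it is negative or omitted. In particular, $\lambda=1$ for $\rho\in[\frac13,\frac23]$, and $\lambda=0$ for $\rho\notin[\frac14,\frac34]$.

For small $\kappa$, we have $\frac32\le\dot r\le5$ while $r\in[0,1]$. So $r$ crosses each window once, in time at most $2/(3n)$, and spends time at least $1/(15n)$ in its middle third. It reaches $1$ by time $2/3$ and then stays in $[1,2)$.

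It follows that $\|z\|_\infty\le2\alpha/(3\ell)$, that is, $\alpha\|z\|_\infty\le h/6$. By continuity, the equations above hold on all of $[0,1]$. Solving for $z$ gives the stated formula, where $\tau_j$ is the integral of $e^{t-1}\lambda(t)$ over the time spent in window $j$. This integral is at least $1/(45n)$.

Now put $u=\bar u(r)$, so that $y(0)=0$ and $\|y\|\le10$. Along this curve, all $2m$ wall pieces are equal. We bound the residual in two cases.
\begin{itemize}
\item Suppose $\rho\in(\frac15,\frac45)$, so that $\dot u=0$. The average of the wall pieces has gradient $(\varphi_0',0,0)$. Mixing it with the floor piece, with weights $1-\lambda$ and $\lambda$, shows that $(-\dot r-r,\,0,\,-\dot z-z)\in\partial\varphi(y)$. The residual is $\|u\|=h\sqrt m\le\kappa/n$.
\item Otherwise the floor is inactive, and $(\varphi_0'-\ip v{\bar u'},\,v,\,0)\in\partial\varphi(y)$ whenever $\|v\|_1\le1$. Take $v=-\dot u-u$. This is allowed, because $m\le n$ gives $\|v\|_1\le Cmhn\le C\kappa\le1$. The residual is $|\ip v{\bar u'}|\le\|\bar u'\|_\infty\le C\kappa/n$.\qedhere
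\end{itemize}
\end{proof}

\subsection{What a query reveals}

We specify a deterministic first-order oracle for $\varphi$ that reads the hidden data one entry at a time. A query outside the windows needs no hidden data.

For a query in window $j$, call coordinate $i$ \emph{high} if $\omega_{j,i}=-\sign\,u_i$, with $\sign\,0:=1$. For a high coordinate, $|u_i-\bar u_i|=|u_i|+h\chi(\rho)$. The oracle reads the entries $\omega_{j,i}$ in order of decreasing $|u_i|$, breaking ties by index, and stops at the first high coordinate. If there is none, it has read all of $\omega_j$, and it then reads $\sigma_j$.

The entries read determine an active piece of $\varphi$, and hence the value and a subgradient. This is clear if $\sigma_j$ was read. Suppose instead that the oracle stopped at a high coordinate $i$.
\begin{itemize}
\item Each later coordinate $i'$ has $|u_{i'}-\bar u_{i'}|\le|u_{i'}|+h\chi\le|u_i|+h\chi$. So the wall is attained at a coordinate that was read.
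\item If $\chi(\rho)=1$, the wall is at least $h+p(z)$. If $\chi(\rho)<1$, then $\zeta(\rho)=-\frac12$. In both cases the floor is inactive, by \eqref{eq:floor}.
\end{itemize}
Note that $\sigma_j$ is never read before all $m$ entries of $\omega_j$ have been read.

\subsection{The two lower bounds}

\begin{proof}[Proof of Theorem \ref{th:low}]
Turn $\varphi$ into an instance of dimension $m+\ell+2$ by Lemma \ref{le:embed}, and add dummy variables to $\varphi$ if $d$ is larger. Answer LMO queries through the oracle above. Let $\hat z$ be the $z$-block of $-41\,\hat x(1)$. By Lemmas \ref{le:embed} and \ref{le:path},
\[
41\,\|\hat x(1)-x(1)\|\ge\|\hat z-z(1)\|-C(\kappa/n+1/\Lambda).
\]
We will show that
\begin{equation}\label{eq:miss}
\|\hat z-z(1)\|\ge\frac{\sqrt h}{180}=\frac{\sqrt\kappa}{180\,n}.
\end{equation}
If $\kappa$ is a small enough constant and $\Lambda=400n/\kappa$, this implies $\|\hat x(1)-x(1)\|\ge c/n$.

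\emph{Deterministic methods.} Take $\ell=1$, $m=\min\{d-3,\lfloor\sqrt N\rfloor\}$ and $n=\lceil2N/m\rceil\ge m$. Fix the hidden data as they are read. Give each new entry of $\omega$ the value that makes its coordinate high, and give each new $\sigma_j$ the value $0$.

Each query then reads at most one new entry of $\omega$. So at most $N/m\le n/2$ of the $\sigma_j$ are read. Complete $\omega$ arbitrarily, and set the unread $\sigma_j$ either all to $+1$ or all to $-1$. The method gives the same output on these two instances.

By Lemma \ref{le:path}, $z(1)\ge\alpha/90$ on the first instance and $z(1)\le-\alpha/90$ on the second. Since $\alpha=\sqrt h/2$, inequality \eqref{eq:miss} holds on one of them. Finally, $1/n\ge m/(3N)\ge c\min\{N^{-1/2},d/N\}$.

\emph{Randomized methods.} Take $m=\ell=n=\lceil\sqrt{8N}\rceil$, so that $2n+2\le10\sqrt N\le d$. Let all entries of $\omega$ and $\sigma$ be independent uniform signs. Fix the random seed of the method.

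Each newly read entry of $\omega$ is high with probability $1/2$, so one query reads at most two new entries of $\omega$ in expectation. The expected number of $\sigma_j$ read is therefore at most $2N/m\le n/4$. With probability at least $1/2$, at least $n/2$ of them remain unread.

Condition on all entries that were read. Then $\hat z$ is fixed, and the unread $\sigma_j$ are still independent uniform signs. By the symmetry that flips them all, with probability at least $1/2$, at least half of them satisfy $\sigma_j\hat z_j\le0$. On the other hand, Lemma \ref{le:path} gives $\sigma_jz_j(1)\ge\alpha/(45n)$ for every $j$. So with probability at least $1/4$,
\[
\|\hat z-z(1)\|\ge\frac{\sqrt n}2\cdot\frac\alpha{45n}=\frac{\sqrt h}{180}.
\]
Averaging over the seed and then fixing the hidden data gives one instance on which the error is at least $c/n\ge cN^{-1/2}$ with probability at least $1/4$.
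\end{proof}

\begin{proof}[Proof of Corollary \ref{co:sub}]
The flow satisfies $\|y\|\le10$. The hard functions above have $\varphi(0)=0$, and in general one call normalizes $\varphi(0)$ to $0$. By Lemma \ref{le:embed} with $\delta=0$, the flow of $\varphi$ is within $C/\Lambda$ of a scaled projection of a Frank-Wolfe flow in $\R^{d+1}$. Each LMO call for that flow costs at most one call to $\varphi$. Taking $\Lambda$ large transfers the upper bound of Theorem \ref{th:main}. The deterministic lower bound above used only the first-order oracle for $\varphi$, so it transfers as well.
\end{proof}

\end{document}
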